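# LATE FORECASTS REPAIR EARLY ONES: THE BURST COST OF INTERVAL GUARANTEES UNDER OVERLAPPING REVISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A guard that protects every interval of horizon-$H$ forecasts may discard most of an adaptive candidate's gain. We ask how large its burst allowance must be to prevent this, over all causal guards. The candidate stays within $\Delta$ of the reference, intervals are allowed excess MAE at rate $\rho$, and the guard may trail the candidate by $\varepsilon>0$ in long-run MAE, with $0\le\rho\le\varepsilon\le\Delta/8$. Each forecast of a target spans a segment from reference to candidate. Suppose consecutive segments overlap in a fraction $1-r$ of that target's longest segment, and put $M=Hr/(1-r)$. For $M\ge8$, the optimal burst is
$$\Theta\!\left(\frac{\Delta^2}{\varepsilon}+HM\Delta\ln\!\Big(1+\frac{\Delta}{M\varepsilon}\Big)\right).$$
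There is a sharp threshold at zero overlap. For fixed $H$ and any fixed $r<1$, the optimal burst as $\varepsilon\to0$ equals that of one-step forecasting, including its leading constant. At $r=1$ it is larger by a factor between $H/4$ and $(H+1)/2$. The upper bound uses later forecasts of a shared target to cancel the stale decisions in earlier ones.

## 1 INTRODUCTION

Protecting a forecaster against local regressions is worthwhile only if its improvements survive. Anonymous (2027) require every issuance interval to have excess mean absolute error (MAE) at most a burst $B$ plus $\rho$ times its length, relative to a frozen reference. They characterize exactly which forecasts keep this guarantee. At their default allowance, their guards retain 3–6% of the candidate's gain on Weather and electricity, and exact treatment of shared targets hardly changes the error. They leave open which feasible forecast to issue and how to justify the allowance.

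The difficulty is that a forecast is committed up to $H$ steps before it is scored. General reductions for delayed feedback multiply the required burst by order $H$. Here, however, each target is forecast $H$ times, and the later forecasts see more evidence. They might offset the earlier ones. This is not automatic: reference and candidate are revised along the way, so early and late decisions can have opposite payoffs.

We make three contributions, for corrections bounded by $\Delta$ and $0\le\rho\le\varepsilon\le\Delta/8$.

(i) *Repair.* If consecutive reference–candidate segments overlap and a mixing weight changes slowly enough, a simple causal rule performs as well as if it had known the final weight from the start. This holds for every target value, even when the first and last segments are far apart.

(ii) *Optimal burst.* The resulting guard is optimal up to an absolute constant when $M\ge8$, and up to $O(\log(H+1))$ otherwise. For example, with half-overlapping segments and $H\ge8$, the optimal burst has order $\Delta^2/\varepsilon+H^2\Delta\ln(1+\Delta/(H\varepsilon))$. The lower bound covers every guard, whatever certificate it uses.

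(iii) *Threshold.* Let the candidate add a constant $\Delta$ to the reference, and let $\varepsilon\to0$. If each revision of the reference is at most $0.99\Delta$, the horizon costs nothing at leading order. If revisions may equal $\Delta$, it costs a factor of order $H$.

## 2 Related work

The closest work is Anonymous (2027), whose model and interval guarantee we adopt. Their $\sqrt H$ separation limits one family of certificates on one stream, and they prove no guarantee relative to the candidate on general streams. Their observation that forecasts $1,1$ dominate forecasts $0,2$ for a shared target is the simplest case of the convexity surplus spent in §4.

For a single delayed prediction per round, interleaving independent learners is minimax optimal (Weinberger & Ordentlich, 2002; see also Joulani et al., 2013; Korotin et al., 2018). Accurate hints reduce the penalty, but the worst case remains (Flaspohler et al., 2021). Recent work on baseline safety under delay also pays for delay in its leading regret term (Hu et al., 2026; Kim et al., 2026). We borrow interleaving and block adversaries from this literature. Our improvement uses no hints about future targets. Forecast stability has been studied as an objective in itself (Van Belle et al., 2023); here a form of stability sets the cost of safety.

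Without delay, asymmetric guarantees against a baseline are well developed (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011; Sani et al., 2014), as are interval guarantees (Panigrahy & Popat, 2013; Daniely et al., 2015). Our state variable is the CUSUM statistic (Page, 1954). Random-walk lower bounds go back to Cover (1967), and Harvey et al. (2020) combine them with stopping times. Our one-step constant comes from optimally stopping a running maximum (Dubins & Schwarz, 1988; Peskir, 1998). We claim no novelty for these one-step ingredients.

## 3 Forecasting with revised predictions

At origin $t$, a guard has seen the targets through time $t$. It receives reference and candidate forecasts $b_t,c_t\in\mathbb R^{H\times N}$ and issues any $g_t\in\mathbb R^{H\times N}$. The loss is
$$L_t(g)=\frac1{HN}\sum_{h=1}^H\sum_{n=1}^N|g_{h,n}-y_{t+h,n}|.$$
Origins start at $1-H$, so every target at time $\tau\ge1$ receives $H$ forecasts. The finitely many earlier targets are not scored; a guard can simply copy the reference on them. Guards are deterministic and know all parameters. We require
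$$\sum_{t\in I}\big[L_t(g_t)-L_t(b_t)\big]\le B+\rho|I|\quad\text{for every interval } I,\tag{1}$$
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big[L_t(g_t)-L_t(c_t)\big]\le\varepsilon.\tag{2}$$
Condition (1) is the guarantee of Anonymous (2027). Condition (2) says that protection forfeits at most $\varepsilon$ of the candidate's mean gain.

**Overlap.** Fix one scalar target. List its reference–candidate pairs $(b_i,c_i)$, $i=1,\dots,H$, in order of issue, and let $S_i$ be the segment between $b_i$ and $c_i$. For $r\in[0,1]$, the class $\mathcal C(r)$ consists of the streams in which every scalar target satisfies
$$\ell:=\max_i|S_i|\le\Delta,\qquad |S_i\cap S_{i+1}|\ge(1-r)\ell\quad(i<H).\tag{3}$$
Target values are arbitrary. At $r=0$ the segments do not move, and at $r=1$ revisions are unrestricted. If $c=b+\Delta$, then (3) holds whenever each revision of $b$ is at most $r\Delta$.

Let $B^*(r)$ be the infimum of bursts $B\ge0$ for which one guard satisfies (1) and (2) on all of $\mathcal C(r)$.

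**Parameters.** Except in Lemma 1, assume $\varepsilon>0$ and $0\le\rho\le\varepsilon\le\Delta/8$. Define
$$k=\varepsilon-\rho,\qquad f(q)=\varepsilon-kq,\qquad\psi=\psi(\rho,\varepsilon)=\frac12\int_0^1\frac{1-q}{f(q)}\,dq.$$
Since $\varepsilon(1-q)\le f(q)\le\varepsilon$, we have $1/(4\varepsilon)\le\psi\le1/(2\varepsilon)$ and $2k\psi\le1$. Also define
$$M=\max\Big\{1,\frac{Hr}{1-r}\Big\},\qquad\Lambda=\int_0^1\frac{H\Delta^2\,dq}{\varepsilon+q\Delta/M}=HM\Delta\ln\Big(1+\frac\Delta{M\varepsilon}\Big).$$
At $r=1$, read $M=\infty$ and $\Lambda=H\Delta^2/\varepsilon$. In all cases $\Lambda\ge H\Delta\ln9>2H\Delta$.

**Origins versus targets.** At lead $h$, the forecasts issued during $[t_1,t_2]$ and those aimed at $[t_1+1,t_2+1]$ differ in at most $2(h-1)$ coordinates per node. Suppose a per-coordinate quantity has absolute value at most $C$. Its sums over these two sets, normalized by $HN$, then differ by at most
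$$C(H-1).\tag{4}$$

## 4 Shared-target repair

Suppose the preferred weight on the candidate is $a_i\in[0,1]$ when the $i$th forecast of a target is issued. We would like to have used the final weight $a=a_H$ throughout. Put $\Gamma_i=\sum_{j\le i}(c_j-b_j)$, with $\Gamma_0=0$, and issue
$$g_i=b_i+a_i\Gamma_i-a_{i-1}\Gamma_{i-1}.\tag{5}$$
Thus each forecast brings the total correction issued so far to $a_i\Gamma_i$. The cost of learning $a$ late is
$$X(y)=\frac1H\sum_{i=1}^H\big[\,|g_i-y|-(1-a)|b_i-y|-a|c_i-y|\,\big].$$

**Theorem 1 (Repair along overlapping segments).** *Assume (3) and $|a_i-a_{i-1}|\le v$ for $2\le i\le H$. Then each $g_i$ is within $Hv\ell$ of $S_i$, and $X(y)\le Hv\ell$ for every real $y$. If also $r<1$ and*
$$20HMv\le\mu:=\min\{a,1-a\},\tag{6}$$
*then $X(y)\le0$ for every real $y$.*

*Proof.* Let $\bar g_i=(1-a)b_i+ac_i$, $z_i=g_i-\bar g_i$ and $D_i=(a_i-a)\Gamma_i$. Then $D_0=D_H=0$ and
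$$z_i=D_i-D_{i-1}=(a_i-a)(c_i-b_i)+(a_i-a_{i-1})\Gamma_{i-1}.$$
From $|a_i-a|\le(H-i)v$ and $|\Gamma_i|\le i\ell$ we obtain
$$|z_i|\le Hv\ell,\qquad|D_i|\le H^2v\ell/4.\tag{7}$$
The first two claims follow from (7) and convexity. For the last, we may assume $v\ell>0$, so that $\mu>0$. We may also assume $r\ge1/(H+1)$, because raising $r$ to that value preserves (3) and $M$.

*Surplus.* Fix $y$, and choose $s_i\in\{\pm1\}$ with $|g_i-y|=s_i(g_i-y)$. Then $HX(y)=\sum_is_iz_i-J$, where $J=\sum_iJ_i$ and
$$J_i=2(1-a)\big(s_i(y-b_i)\big)_++2a\big(s_i(y-c_i)\big)_+.$$
If $s_i=1$ and $s_j=-1$, then
$$J_i+J_j\ge2\mu(y-\min S_i)_++2\mu(\max S_j-y)_+\ge2\mu\,|S_i\cap S_j|.\tag{8}$$
So overlapping segments can have opposite signs only if they produce a surplus.

*Overlap at a distance.* Let $m=\max\{1,\lfloor1/(2r)\rfloor\}\le H$. By (3), $|S_i\setminus S_{i+1}|\le r\ell$. Hence $|S_i\cap S_j|\ge(1-mr)\ell$ whenever $1\le|i-j|\le m$. If $r<1/2$, then $mr\in(1/4,1/2]$; otherwise $m=1$. In both cases
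$$\frac1{m(1-mr)}\le\frac{16}3\cdot\frac r{1-r}=\frac{16M}{3H}.\tag{9}$$

*Summation by parts.* Extend the signs by reflection, $s_{H+j}=s_{H+1-j}$. For $0\le j\le m$, the reflected index $i+j$ is within $m$ of $i$, and it takes each value at most twice as $i$ ranges over $1,\dots,H$. So (8) gives
$$\sum_{i=1}^H|s_i-s_{i+j}|\le Q:=\frac{3J}{\mu(1-mr)\ell}.$$
Put $\bar s_i=m^{-1}\sum_{j=0}^{m-1}s_{i+j}$. Then $\sum_i|s_i-\bar s_i|\le Q$ and $\sum_{i<H}|\bar s_i-\bar s_{i+1}|\le Q/m$. By (7), (9) and (6),
$$\sum_is_iz_i=\sum_i(s_i-\bar s_i)z_i+\sum_{i<H}(\bar s_i-\bar s_{i+1})D_i\le\frac{5QH^2v\ell}{4m}\le\frac{20HMv}{\mu}\,J\le J.\qquad\square$$

**Why overlap matters.** Take pairs $(0,2)$ and $(1,3)$, with weights $0.4$ and $0.5$. Rule (5) issues $0.8$ and $2.2$, and checking the breakpoints shows $X\le0$ everywhere. Now move the second pair to $(2,4)$, so the segments only touch. The rule issues $0.8$ and $3.2$, and $X(2)=0.2$. At that target, the stale forecast and its repair both add loss.

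## 5 Protecting every interval while following the candidate

We next choose weights that are safe and slow enough to repair. Rescale so that $\Delta=1$. Let $e_\tau\in[-1,1]$ be the candidate's excess loss over the reference, averaged over all $HN$ forecasts of time $\tau$. Maintain
$$W_\tau=(W_{\tau-1}+e_\tau+k)_+,\qquad W_\tau=0\ \text{ for }\tau\le0.$$
Let $p=0$ on $(-\infty,0]$, and on $[0,\infty)$ let it solve
$$p'=\min\{\eta f(p),\varphi(p)\},\qquad\eta=\frac2{1+2k},\qquad\varphi(q)=\frac{(1-q)(\varepsilon+q/M)}{80H}.\tag{10}$$
The right side is Lipschitz in $p$, positive on $[0,1)$ and zero at $1$. So $p$ increases to $1$ without reaching it.

At origin $t$, the **repair guard** applies (5) to each pending target with current weight $1-p(W_t+k)$. This takes $O(HN)$ operations and one evaluation of $p$.

**Theorem 2 (Sufficient burst).** *For every $r\in[0,1]$, the repair guard satisfies (1) and (2) on $\mathcal C(r)$ with $B=\Delta^2\psi+81\Lambda$.*

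*Proof.* Fix a target time $\tau$. Put $u=W_{\tau-1}+k$ and $q=p(u)$, so the final weight is $a=1-q$. Let $x_\tau$ be the node average of $X$ at the realized targets. On this target time, the guard's excess is $ae_\tau+x_\tau$ over the reference and $-qe_\tau+x_\tau$ over the candidate.

*Local speed.* By (10), $\ln f(p(\cdot))$ is $k\eta$-Lipschitz. Since $\eta/2=1-k\eta\le e^{-k\eta}$,
$$\beta:=\tfrac12\sup_{|w-u|\le1}p'(w)\le f(q).$$
Likewise, $\ln\varphi(p(\cdot))$ has Lipschitz constant at most $\sup|\varphi'|\le1/(40H)$. Hence $p'\le e^{1/20}\varphi(q)$ within distance $2H$ of $u$. As $W$ moves by at most $9/8$ per step, Theorem 1 applies with $v=2\varphi(q)$.

*The cost of delay.* We claim that
$$x_\tau+\beta\le f(q).\tag{11}$$
If $q\ge M\varepsilon$, then $v\le q(1-q)/(20HM)$. Thus (6) holds and $x_\tau\le0$. If $q<M\varepsilon$, then $\varphi(q)\le f(q)/(40H)$. Thus $x_\tau\le Hv\le f(q)/20$ and $\beta\le\varphi(q)\le f(q)/40$. Either case gives (11).

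*Two potentials.* Let $G(w)=\int_0^wp$ and $F(w)=w-G(w)$. The function $G$ is convex and vanishes on negative arguments. Taylor's inequality and convexity give
$$G(W_\tau)=G(u+e_\tau)\le G(u)+qe_\tau+\beta\le G(W_{\tau-1})+kq+qe_\tau+\beta.$$
Using (11) and $kq+f(q)=\varepsilon$,
$$-qe_\tau+x_\tau\le\varepsilon+G(W_{\tau-1})-G(W_\tau).\tag{12}$$
Adding $e_\tau\le W_\tau-W_{\tau-1}-k$ yields
$$ae_\tau+x_\tau\le\rho+F(W_\tau)-F(W_{\tau-1}).\tag{13}$$
By (12), the excess over the candidate on targets $1,\dots,T$ is at most $\varepsilon T$. By (13), every target interval obeys the allowance with burst $\sup F$. For $w\ge0$,
$$0\le F(w)\le\int_0^1\frac{(1-q)\,dq}{\min\{\eta f(q),\varphi(q)\}}\le(1+2k)\psi+80\Lambda\le\psi+1+80\Lambda.$$

Finally, $Hv<1$, so each issued coordinate is within $2$ of both inputs. By (4), passing from targets to origins adds at most $2(H-1)$. This preserves (2) and gives (1), since $2H-1\le\Lambda$. $\square$

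**Safety outside the class.** A violation of (3) is visible before the guard issues its forecast. Let the guard copy the reference from the first violation onward. The earlier inputs extend to a stream in $\mathcal C(r)$ with the same targets, by repeating each pending target's last pair. Hence (1) holds on every stream, and only (2) depends on overlap.

## 6 Lower bounds: the price for every guard

**Theorem 3 (Necessary burst).** *For every $r\in[0,1]$,*
$$B^*(r)\ge\max\{\Delta^2\psi-4H\Delta,\ H\Delta/8\}.$$
*If $M\ge8$, then also $B^*(r)\ge\Lambda/32-3H\Delta$.*

We reduce to a one-step game. Its rate $\rho$ may exceed $\varepsilon$, which is the source of the logarithm.

**Lemma 1 (One-step bound).** *Let $\sigma,\varepsilon>0$ and $B,\rho\ge0$. Suppose $a_n\in[0,1]$ is a function of $e_1,\dots,e_{n-1}$, and every sequence $e_n\in\{\pm\sigma\}$ satisfies*
$$\sum_{n\in I}a_ne_n\le B+\rho|I|\ \text{ for all intervals }I,\qquad\limsup_T\frac1T\sum_{n\le T}(a_n-1)e_n\le\varepsilon.$$
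*Then $B\ge(\sigma^2-2|\varepsilon-\rho|\sigma)\,\psi(\rho,\varepsilon)-3\sigma$.*

Appendix A proves the lemma, and Appendix B proves the first two bounds of Theorem 3. The third uses the following stream.

*Proof of the third bound.* Set $\Delta=1$ and make all nodes identical. Block $n\ge0$ consists of targets $nH+1,\dots,(n+1)H$ and has a sign $\xi_n$. Call a forecast of this block *early* if it is issued by time $nH$, and *late* if it is issued at $nH+i$ with $i\ge1$. With $d_i=\min\{ir,1\}$, use:

| Sign | Each target | Early $(b,c)$ | Late $(b,c)$ |
|---|---|---|---|
| $\xi_n=-1$ | $1$ or $2$ | $(0,1)$ | $(d_i,\ 1+d_i)$ |
| $\xi_n=+1$ | $-1$ or $0$ | $(0,1)$ | $(1-d_i,\ -d_i)$ |

An independent fair coin selects each target from its two values. The segments have length $1$ and move by at most $r$ per step, so every realization lies in $\mathcal C(r)$. Both forecasters are causal, since the first target of a block reveals its sign.

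Clip the guard's forecasts to $[-1,2]$, which never increases loss. Fix the signs and take expectations over the coins. A forecast $g$ has conditional expected loss $1/2$ plus its distance to $[1,2]$ or to $[-1,0]$, according to the sign.

For $n\ge1$, consider origins $(n-1)H+1,\dots,nH$. They issue exactly the early forecasts of block $n$ and the late forecasts of block $n-1$.

*Early forecasts.* These have total normalized weight $\sigma=(H+1)/2$. Clipping them further to $[0,1]$ does not increase expected loss under either sign. Let $a_n$ be their expected mean after clipping; it depends only on earlier signs. With $e_n=\sigma\xi_n$, their expected excess is at least $a_ne_n$ over the reference and $(a_n-1)e_n$ over the candidate.

*Late forecasts.* The candidate attains the minimum expected loss $1/2$, so the guard's expected excess over it is nonnegative. The reference loses an additional $1-d_i$. The guard's expected gain over the reference is therefore at most
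$$\sum_{i\ge1}(1-ir)_+\le\sum_{i\ge1}(1-r)^i=\frac{1-r}r=\frac HM.$$

Condition (1) survives expectation. So does (2), by the reverse Fatou lemma for bounded losses. Hence $(a_n)$ satisfies the hypotheses of Lemma 1 with burst $B$ and rates
$$\rho'=H\rho+H/M,\qquad\varepsilon'=H\varepsilon.\tag{14}$$
Raise $\rho'$ to $H(\varepsilon+1/M)$, which only weakens the hypothesis. For $M\ge8$ we then have $|\varepsilon'-\rho'|\le\sigma/4$. Chebyshev's integral inequality for two nonincreasing functions gives
$$\psi(\rho',\varepsilon')=\frac1{2H}\int_0^1\frac{(1-q)\,dq}{\varepsilon+q/M}\ge\frac1{4H}\int_0^1\frac{dq}{\varepsilon+q/M}=\frac\Lambda{4H^2}.$$
Since $H/2\le\sigma\le H$, Lemma 1 yields $B\ge\Lambda/32-3H$. $\square$

**Corollary 1 (Optimal order).** *If $M\ge8$, then $B^*(r)=\Theta(\Delta^2/\varepsilon+\Lambda)$ with absolute constants. If $M<8$, Theorem 2 is optimal within a factor $O(\log(H+1))$.*

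*Proof.* Substitute $H\Delta\le8B^*$ into the other bounds of Theorem 3. This gives $\Delta^2\psi\le33B^*$, and $\Lambda\le800B^*$ when $M\ge8$. When $M<8$, use
$$\Lambda\le8H\Delta\ln(1+\Delta/\varepsilon)\le8H\Delta\ln(1+H)+8\Delta^2/\varepsilon.\qquad\square$$

**Corollary 2 (Threshold at zero overlap).** *Fix $H$, $\Delta$ and $r$, and let $\varepsilon\downarrow0$ with $0\le\rho\le\varepsilon$. If $r<1$, then $B^*(r)/(\Delta^2\psi)\to1$. At $r=1$,*
$$\frac{(H+1)^2}{4H}-o(1)\le\frac{B^*(1)}{\Delta^2\psi}\le\frac{H+1}2+o(1).$$
*Both statements also hold for the subclass with $c=b+\Delta$ and successive revisions of $b$ at most $r\Delta$.*

*Proof.* For $r<1$ we have $\Lambda=O(\log(1/\varepsilon))=o(\psi)$, so Theorems 2 and 3 give the limit.

For the lower bound at $r=1$, apply Lemma 1 directly to (14), using $1/M=0$ and $\psi(H\rho,H\varepsilon)=\psi/H$. For the upper bound, note that the overlap condition is vacuous at horizon one. Theorem 2 with $r=0$ thus supplies a one-step guard with burst $(1+o(1))\Delta^2\psi$. At each lead $h$, run $h$ copies of it on the residue classes of origins modulo $h$. Summing over copies and averaging over leads preserves both rates and multiplies the burst by $(H+1)/2$.

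The streams of Appendix B already have $c=b+\Delta$. At $r=1$, exchange the two late forecasts in the table's second row. Both have expected loss $1/2$, so the proof is unchanged, and the stream now belongs to the subclass. $\square$

**Exact accounting is not needed.** The independent certificate of Anonymous (2027) charges $|g-b|$ for each pending coordinate. At most $NH(H+1)/2$ coordinates are pending. For the repair guard, each charge exceeds the eventual excess by at most $4\Delta$. The guard therefore passes that certificate with an additional burst $2(H+1)\Delta$. This changes neither its order in Corollary 1 nor its leading constant for $r<1$. The saving from shared targets comes from the choice of forecast.

**Maximal steps can fail at every burst.** Take $\rho=0$, $b=0$ and $c=\Delta$. On a long run of targets $0$, the maximal-step ray guards of Anonymous (2027) incur realized excess exactly $B$. After that, only the reference is feasible. If all later targets equal $\Delta$, these guards trail the candidate by $\Delta$ per origin. So no finite burst gives them (2) at $\rho=0$.

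**Averaging over leads is essential.** Suppose (1) and (2) are required of the lead-$H$ loss alone. Take $b=0$ and $c=\Delta$, and hold $y\in\{0,\Delta\}$ constant on blocks of length $H$. Lemma 1, with $\sigma=H\Delta$ and rates $(H\rho,H\varepsilon)$, gives $B\ge H\Delta^2\psi-4H\Delta$. The factor $H$ returns even without revisions.

## 7 Limitations

The results concern all-entry MAE, bounded corrections, regular feedback and $\rho\le\varepsilon\le\Delta/8$. The guard must know $\Delta$ and $r$. We have not measured how often trained forecasters satisfy (3), and we report no experiments. Falling back permanently after one violation is safe but wasteful.

The numerical constants are not optimized. A logarithmic gap remains for $M<8$, and the leading constant at $r=1$ is determined only within a factor of two. The lower bounds are worst-case statements, so a particular stream may need a much smaller burst.

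## 8 Conclusion

Staying within $\varepsilon$ of a candidate under every-interval protection requires a burst of at least order $\Delta^2/\varepsilon$ in the regime studied. Whether the horizon multiplies this cost depends on how the forecasts of a shared target move. Any fixed positive overlap between consecutive segments lets later forecasts repair earlier ones, and reduces the horizon's cost to a lower-order term as $\varepsilon\to0$. Once segments may merely touch, every guard pays a factor of order $H$.

## A Proof of the one-step bound

The claimed bound is continuous in $\varepsilon$. After increasing $\varepsilon$ slightly, we may therefore assume that the limit superior is strictly below $\varepsilon$ on every sequence. Put $k=\varepsilon-\rho$, which may now be negative. We may assume $2|k|<\sigma$, since otherwise the bound is negative.

*Reduction to stopping.* Let $R_n=\sum_{i\le n}[(a_i-1)e_i-\varepsilon]$. Some finite history has no continuation on which $R$ exceeds its current value. Otherwise, concatenating such continuations would make $R_n>0$ infinitely often, contrary to the strict inequality. Restart the clock at that history. Then $R_n\le0$ on every path.

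Let $W_0=0$ and $W_n=(W_{n-1}+e_n+k)_+$. For some $j\le n$ we have $W_n=\sum_{i=j+1}^n(e_i+k)$. The interval guarantee gives
$$B\ge\sum_{i=j+1}^n(a_ie_i-\rho)=R_n-R_j+W_n\ge R_n+W_n.$$
Now draw the $e_n$ independently and uniformly from $\{\pm\sigma\}$. The process $R_n+\varepsilon n$ is a martingale with bounded increments. So every stopping time $T$ of finite mean satisfies
$$B\ge\mathbb E[W_T-\varepsilon T].\tag{15}$$

*A submartingale.* Put $\eta=2/(\sigma^2-2|k|\sigma)$. Let $p$ solve $p'=\eta(\varepsilon-kp)$ on $\mathbb R$ with $p(0)=0$, and let $G(w)=\int_0^wp$. We claim that
$$\mathbb E\,G(w+k+e_n)\ge G(w)+\varepsilon.\tag{16}$$
For $k=0$, we have $G(w)=\varepsilon w^2/\sigma^2$ and equality holds. For $k\ne0$,
$$G(w)=\frac{\varepsilon w}k-\frac{\varepsilon}{k^2\eta}\big(1-e^{-k\eta w}\big),$$
and (16) is equivalent to $\ln\cosh\theta\ge k^2\eta$, where $\theta=|k|\eta\sigma$. Integrating $\tanh x\ge x/(1+x)$ gives
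$$\ln\cosh\theta\ge\frac{\theta^2}{2(1+\theta)}=\frac{\theta|k|}\sigma=k^2\eta.$$

Let $\sigma'=\sigma+|k|<3\sigma/2$ and $V_n=W_n+\sigma'$. Then $V_n\ge V_{n-1}+k+e_n\ge0$, and $G$ increases on $[0,\infty)$. By (16), $G(V_n)-\varepsilon n$ is a submartingale.

*The stopping level.* Let $w^*\in(0,\infty]$ be the point at which $p$ reaches $1$. On $[0,w^*)$, the function $F(w)=w-G(w)$ is increasing and 1-Lipschitz, with supremum
$$F^*=\int_0^1\frac{(1-q)\,dq}{\eta(\varepsilon-kq)}=(\sigma^2-2|k|\sigma)\psi(\rho,\varepsilon).$$
If $w^*\le\sigma'$, then $F^*\le\sigma'$ and the lemma is trivial. Otherwise choose $0\le u<w^*-\sigma'$, and let $T$ be the first time that $V_n\ge u$. It has finite mean because $\sigma+k>0$, and $u\le V_T\le u+\sigma'<w^*$. Optional stopping gives $\varepsilon\,\mathbb ET\le\mathbb E\,G(V_T)$. Hence (15) implies
$$B\ge\mathbb E\,F(V_T)-\sigma'\ge F(u)-\sigma'.$$
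Letting $u\uparrow w^*-\sigma'$ yields $B\ge F^*-2\sigma'\ge F^*-3\sigma$. $\square$

## B Lower bounds without revisions

Set $\Delta=1$, $b=0$ and $c=1$, with identical targets in $\{0,1\}$ at all nodes. These streams lie in $\mathcal C(r)$ for every $r$. Clip the guard's forecasts to $[0,1]$, which preserves (1) and (2).

*The leading term.* Let $a_\tau$ be the mean of all $HN$ forecasts of time $\tau$, and put $e_\tau=1-2y_\tau$. The value $a_\tau$ depends only on earlier targets. The guard's excess on this target time is $a_\tau e_\tau$ over the reference and $(a_\tau-1)e_\tau$ over the candidate. By (4), Lemma 1 applies with $\sigma=1$ and burst $B+H-1$. Since $2k\psi\le1$, we obtain $B\ge\psi-H-3\ge\psi-4H$.

*The horizon term.* Let $K=\lceil H/2\rceil$ and $\varepsilon'>\varepsilon$. On the stream $y\equiv1$, the candidate has zero loss. By (2), some window of $K$ consecutive positive origins has total guard loss at most $K\varepsilon'$. That total is also the normalized distance between the guard's forecasts and the candidate's.

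Let the window end at $t$, and change every target after $t$ to $0$. The forecasts in the window are unchanged. The candidate's excess over the reference on the window becomes
$$\sum_{j=0}^{K-1}\Big(1-\frac{2j}H\Big)\ge\frac K2.$$
The guard's excess is therefore at least $K(1/2-\varepsilon')$. Applying (1) and letting $\varepsilon'\downarrow\varepsilon$ gives $B\ge K(1/2-\varepsilon-\rho)\ge H/8$. This completes the proof of Theorem 3. $\square$
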